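\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Regret}}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\title{Near-Optimal Anytime Regret in Repeated First-Price Auctions with Budgets and Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A buyer who spends a budget in repeated first-price auctions seldom knows the number $T$ of auctions in advance. Ai et al.\ (2022) compare such a buyer with the optimal strategy for a discount factor $\lambda$. With $H=1/(1-\lambda)$, their regret bounds are $\tilde O(H^2\sqrt T)$ under full feedback and $\tilde O(H^2T^{7/12})$ when only the winning bid is announced. We give an algorithm that sees only winning bids and has regret $\tilde O(\sqrt T+H^{2/3})$, for every budget and all distributions of values and competing bids. The guarantee holds simultaneously for all $T$ up to a crude bound that enters only through logarithms, and we show that no sublinear guarantee is possible without such a bound. Both terms are necessary, even under full feedback. In particular, the $\tilde O(\sqrt T)$ rate available for a known horizon cannot hold uniformly in $\lambda$ when the horizon is unknown.
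\end{abstract}

\section{Introduction}
Display advertising is now sold largely through first-price auctions. An advertiser enters a long sequence of them with one budget, so each payment reduces what she can do later. She has to learn her competition while bidding, often from the winning bids alone. Most algorithms for this task also need the number of auctions, because they aim at a fixed expenditure per round (see Section~\ref{sec:related}).

Traffic is hard to forecast, however, and campaigns are cut short or extended. \citet{ai} therefore allow the horizon $T$ to be unknown. Their benchmark is the strategy that knows the distributions and maximizes utility discounted by a factor $\lambda$. Write $H=1/(1-\lambda)$ for the effective horizon. Their regret bounds are $\tilde O(H^2\sqrt T)$ under full feedback and $\tilde O(H^2T^{7/12})$ under censored feedback. Both exceed the trivial bound $T$ while $T<H^4$, long after discounting has made the rounds negligible. They leave lower bounds open. This leads to the following question.
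\begin{center}
\itshape How much does learning cost a budget-constrained buyer\\ who does not know when the auctions will end?
\end{center}

\paragraph{Challenges and contributions}
There are two difficulties. First, the buyer must keep up with the benchmark at every time. If she spends too cautiously, she is behind when the auctions end early. If she spends too freely, she is behind when they end late. The right pace depends on distributions that she has not yet learned.

Second, nearly optimal discounted utility does not imply small regret.
\begin{example}\label{ex}
Let the value always be $1$. Let the highest competing bid be a tiny number $a$ with probability $q$ and $1/2$ otherwise, where $q(1-a)$ is slightly above $1/2$. Bidding $1/2$ instead of $a$ loses almost nothing per round. For a budget $B\gg H$ it also loses almost nothing in discounted utility. Yet it exhausts the budget in $2B$ rounds, whereas the bid $a$ can be sustained for about $B/(qa)$ rounds. At that later time the regret is linear.
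\end{example}
Our algorithm predicts the \emph{utility} of the benchmark, and buys slightly less utility at nearly minimal cost. In this way it stays close to the benchmark in utility and keeps enough money to go on doing so. We obtain two results.
\begin{itemize}
\item Under censored feedback, and with no assumption on the budget or the distributions, the regret is $\tilde O(\sqrt T+H^{2/3})$ (Theorem~\ref{thm:upper}). The exponent $7/12$ becomes $1/2$, and in both feedback models the factor $H^2$ becomes an additive term $H^{2/3}$.
\item Neither term can be improved beyond logarithms, even with full feedback and a constant value (Theorem~\ref{thm:lower}). Our logarithms involve a crude upper bound on $T$, and such a bound cannot be dispensed with (Proposition~\ref{prop:N}).
\end{itemize}

\subsection{Related Work}\label{sec:related}
\paragraph{Budgeted auctions with a known horizon}
\citet{bg} analyze pacing by dual descent in second-price auctions. For first-price auctions, \citet{wang} obtain undiscounted regret $\tilde O(\sqrt T)$. Under censored feedback they assume a value density bounded above and below. Later papers add return-on-investment constraints \citep{afz}, non-stationarity \citep{wj} and contexts \citep{fu}. These algorithms take $T$ as an input, so they do not apply to our problem. Theorem~\ref{thm:lower} shows that their rate cannot be carried over uniformly in $\lambda$.

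\paragraph{First-price auctions without budgets}
\citet{han} prove that the minimax regret under censored feedback is $\tilde\Theta(\sqrt T)$. Our confidence bound in Lemma~\ref{lem:ucb} is a variant of their interval-splitting estimator, and we use their lower bound for the term $\sqrt T$.

\paragraph{Unknown horizons and spending plans}
Against a benchmark that maximizes undiscounted utility with knowledge of $T$, vanishing regret is impossible, and \citet{bkk} study competitive ratios. \citet{stradi} and \citet{braverman} compete with strategies that stay near a spending plan supplied to the learner. Here the plan is unknown and depends on the distributions. Our lower bound is a stationary relative of the spend-or-save dilemma of \citet{immorlica}.

\paragraph{Origins of the techniques}
That the shadow price of an exhaustible resource grows at the rate of discount is the rule of \citet{hotelling}. Fluid relaxations of such problems are classical \citep{gvr}, and \citet{gummadi} apply them to discounted bidding. We control our price with a virtual queue, as in the drift method \citep{neely}.

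\section{Preliminaries}
\paragraph{Auction mechanism}
We use the model of \citet{ai}. In round $t$ the buyer sees a value $v_t\sim G$ and faces a highest competing bid $m_t\sim F$. All draws are independent, and $F,G$ are arbitrary unknown distributions on $[0,1]$, identified with their distribution functions. She starts with budget $B_1=B>0$ and bids $b_t\in[0,\min\{1,B_t\}]$. Her utility, payment and next budget are
\[
r_t=(v_t-b_t)\one_{\{b_t\ge m_t\}},\qquad c_t=b_t\one_{\{b_t\ge m_t\}},\qquad B_{t+1}=B_t-c_t .
\]
Under \emph{full feedback} she then sees $m_t$. Under \emph{censored feedback} she sees only $o_t=\max\{b_t,m_t\}$.

\paragraph{Buyer's target and regret}
Fix $\lambda\in(0,1)$, and put $H=1/(1-\lambda)$ and $h=\lambda H=H-1$. Let $V(x)$ be the optimal value of $\E\sum_{t\ge1}\lambda^tr_t$ over non-anticipating strategies that know $F,G$ and have budget $x$. The function $V$ is nondecreasing and satisfies
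\begin{equation}\label{eq:bellman}
V(x)=\lambda\,\E_v\max_{b\le\min\{1,x\}}\bigl[F(b)\bigl(v-b+V(x-b)\bigr)+(1-F(b))V(x)\bigr].
\end{equation}
The benchmark $\pi^*$ bids a maximizer in \eqref{eq:bellman}, with any fixed rule for ties.\footnote{The maximum is attained by upper semicontinuity. We allow the bid $0$ when the budget is zero, whereas Ai et al.\ stop the buyer. The proofs apply to an optimal strategy under either convention, since we bound its utility from below only at positive budgets.} It runs on the same auctions with its own budget, and its quantities carry a star. The regret at horizon $T$ is the undiscounted difference
\begin{equation}\label{eq:regret}
\Reg(T)=\E\sum_{t=1}^T(r_t^*-r_t).
\end{equation}
Neither strategy is told $T$. (Remark~\ref{rem:finite} treats a benchmark that is.) The buyer knows $B$, $\lambda$ and a number $N\ge T$, and $\tilde O$ hides powers of $\ln N$. In the regime $B\ge\sqrt T$, which contains the one of interest to \citet{ai}, she can take $N$ of order $B^2$ and needs no further information.

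We write $\E_t$ for expectation given all draws before round $t$, and $u_t^*=\E_tr_t^*$.

\section{Bidding Algorithm and Analysis}
We first describe what the benchmark earns and spends over $h$ rounds. We then give the learning algorithm, and finally the lower bounds. Proofs are in the appendices.

\subsection{Known Distributions}\label{sec:known}
For a shadow price $\nu\ge0$ define
\[
L(\nu)=\E_v\max_{b\in[0,1]}\bigl(v-(1+\nu)b\bigr)F(b).
\]
This function is convex and nonincreasing, with values in $[0,1]$. For $\nu>0$ let $s(\nu)$ be minus its right derivative, and let $u(\nu)=L(\nu)+\nu s(\nu)$. These are the expenditure and the utility per round at shadow price $\nu$. By convexity both are nonincreasing, $0\le u\le1$ and $0\le s(\nu)\le1/\nu$. Put
\begin{equation}\label{eq:S}
S(\nu)=h\int_\nu^\infty\frac{s(z)}z\,dz=h\int_\nu^\infty\frac{L(\nu)-L(z)}{z^2}\,dz,\qquad X(\nu)=S(\nu)+\frac1\nu .
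\end{equation}
Here $S(\nu)$ is the total expenditure when the shadow price starts at $\nu$ and grows continuously at rate $1/h$, and $1/\nu$ is a reserve for one bid. The function $X$ is continuous and strictly decreasing, with $1/\nu\le X(\nu)\le H/\nu$. So it has an inverse $\mu(x)$ on $(0,\infty)$, and $\mu(x)\le H/x$.

In the next four lemmas $x>0$, $\mu_t=\mu(x)\lambda^{-t}$, and $n\le h$ is a positive integer.

\begin{lemma}\label{lem:value}
We have
\[
hL(\mu_0)\le V(x)\le\mu_0x+\sum_{t\ge1}\lambda^tL(\mu_t)\le hL(\mu_0)+1 .
\]
Moreover, $u_t^*\ge L(\mu(B_t^*))$ whenever $B_t^*>0$.
\end{lemma}

Because this duality gap is so small, the benchmark has to follow Hotelling's rule closely.

\begin{lemma}\label{lem:path}
If $\pi^*$ starts with budget $x$, then $\sum_{t=1}^n\E|u_t^*-u(\mu_t)|\le10\sqrt H$.
\end{lemma}

To pass from utility to money, consider a buyer willing to pay a \emph{price} $p\ge0$ per unit of utility. Define
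\[
\phi(v,p)=\max_{b\in[0,1]}\bigl(p(v-b)-b\bigr)F(b),\qquad \phi(p)=\E_v\phi(v,p),\qquad C_P(y)=\max_{0\le p\le P}\bigl(py-\phi(p)\bigr).
\]
Thus $\phi(p)=pL(1/p)$ for $p>0$. One may read $C_P(y)$ as the least cost of earning $y$ per round when marginal costs are capped at $P$. It is nondecreasing and $P$-Lipschitz in $y$, and lies in $[0,P]$ for $y\in[0,1]$.

\begin{lemma}\label{lem:spend}
Let $P>0$ and let $\ell$ be a positive integer. If $\pi^*$ starts with budget at most $x$, then with probability at least $1-2H2^{-\ell}$,
\[
B^*_{n+1}\le x-\sum_{t=1}^nC_P(u(\mu_t))+23P\ell\sqrt H .
\]
\end{lemma}

The rate $u(\mu_t)$ can jump under a small change of the distributions, but its partial sums are stable. Hats denote quantities computed from a second pair $\hat F,\hat G$.

\begin{lemma}\label{lem:stable}
If $\sup_\nu|\hat L(\nu)-L(\nu)|\le\epsilon$, then $|\hat X(\nu)-X(\nu)|\le2h\epsilon/\nu$ for all $\nu>0$, and
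\[
\Bigl|\sum_{t=1}^n\bigl(\hat u(\hat\mu_t)-u(\mu_t)\bigr)\Bigr|\le21h\epsilon+10 .
\]
\end{lemma}

\subsection{Censored Feedback}\label{sec:alg}
Let $C_0$ be a large absolute constant, and let $N_0$ be large in terms of $C_0$. If $H>N^2$, always bidding zero has regret at most $N\le H^{2/3}$. Otherwise we replace $N$ by $\max\{2N^2,N_0\}$. We may therefore assume that $N\ge N_0$ is an integer and $T,H\le N/2$. Set $\ell=\lceil40\ln N\rceil$ and $K=\lceil3\log_2N\rceil$.

\paragraph{Estimation procedure}
The buyer bids zero in the first $n_0=\lceil H^{2/3}\rceil$ rounds, which reveals $m_t$. She forms the empirical distributions $\hat F,\hat G$ of these rounds and never updates them. They serve only to set the pace.

For bidding she uses a finer estimate. Her bids lie on the grid $\mathcal B=\{j\gamma:0\le j\le N^9\}$, where $\gamma=\min\{1,B\}/N^9$. For $a<a'$ in $\mathcal B\cup\{1\}$, let $k_t(a)$ count the rounds $i<t$ with $b_i\le a$. Let $\hat q_t(a,a')$ be the fraction of these rounds with $o_i\in(a,a']$. Define
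\[
\underline q_t(a,a')=\Bigl(\sqrt{\hat q_t(a,a')}-\sqrt{\ell/k_t(a)}\Bigr)_+^2,\qquad
F_t^+(b)=\Bigl(1-\max\sum_j\underline q_t(a_j,a_{j+1})\Bigr)_+ ,
\]
where the maximum is over chains $b\le a_0<a_1<\cdots$ in $\mathcal B\cup\{1\}$. The function $F_t^+$ is nondecreasing.

\begin{lemma}\label{lem:ucb}
Consider any strategy with bids in $\mathcal B$ and $b_1=0$. With probability at least $1-N^{-10}$, there are nonincreasing functions $w_t$ such that $F\le F_t^+\le F+w_t$ on $\mathcal B$ for $2\le t\le N$, and $\sum_{t=2}^Nw_t(b_t)^2\le36\ell^3$.
\end{lemma}

Let $\mathrm{bid}_t(p)$ be the smallest maximizer of $(p(v_t-b)-b)F_t^+(b)$ over $b\in\mathcal B$. At this bid the factor $p(v_t-b)-b$ lies in $[0,p]$, so $\mathrm{bid}_t(p)\le\min\{v_t,p\}$.

\begin{algorithm}[htbp]
\caption{Bidding with an unknown horizon under censored feedback}\label{alg}
\begin{algorithmic}[1]
\State Bid $0$ for $n_0$ rounds, form $\hat F,\hat G$, and set $x\gets B$
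\While{$x>B/N^3$} \Comment{one epoch, whose first round is called $t_0$}
\State $R\gets C_0\ell^2(\sqrt{t_0}+H^{2/3})$, \ $\theta\gets R/x$, \ $P\gets2^{-K}/\theta$, \ $Q\gets0$, \ $\Gamma\gets0$
\State The epoch is \emph{slow} if $\hat X(\theta)\le x/4$, and \emph{fast} otherwise
\Repeat \Comment{one round $t$}
\State Observe $v_t$
\State If slow, $y_t\gets\max_{b\in\mathcal B}(v_t-(1+\theta)b)F_t^+(b)$; if fast, $y_t\gets\hat u\bigl(\hat\mu(x)\lambda^{-(t-t_0+1)}\bigr)$
\State $p_t\gets P\min\{1,Q/R\}$; place the bid $b_t=\mathrm{bid}_t(p_t)$
\State $Q\gets(Q+y_t-r_t)_+$, \ $\Gamma\gets\Gamma+c_t$
\State If $Q\ge R$ and $P<1/\theta$, then $P\gets2P$ and $Q\gets0$
\Until{fast: the epoch has had $\lfloor h\rfloor$ rounds; slow: it has had $t_0$ rounds, or $\Gamma\ge x/4$}
\State $\chi\gets\Gamma+2P$ if $P$ was doubled in this epoch, and $\chi\gets0$ otherwise
\State If slow, $x\gets x-\chi$; if fast, $x\gets x-\max\{\chi,\,x/(32\ell)\}$
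\EndWhile
\State Place $\mathrm{bid}_t(B/N^3)$ in every remaining round \Comment{final phase}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} maintains a number $x$ that is meant to bound the budget of the benchmark from above. In a slow epoch, $x$ is large enough that a benchmark holding at least $x/2$ earns about $L(\theta)$ per round. In a fast epoch the benchmark follows the declining path of Lemma~\ref{lem:path}. In both cases $y_t$ is the predicted utility, and the queue $Q$ records how far the buyer has fallen behind it.

The \emph{level} $P$ starts very low and doubles whenever the queue fills. The backlog is then forgiven. Each doubling gives up about $R$ units of utility and saves money of order $PR$. This saving pays for all estimation errors, whatever the scale of the bids.

To respect the budget on every sample path, any bid above $B_t$ is replaced by $0$. We analyze the algorithm without this safeguard and show that, with high probability, it is never needed.

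\paragraph{Analysis of regret}
Within an epoch write $D=R/C_0$. Define the exact counterpart of $y_t$ by $\bar y_t=L(\theta)$ in a slow epoch and $\bar y_t=u(\mu(x)\lambda^{-(t-t_0+1)})$ in a fast one. Constants in $O(\cdot)$ are absolute and do not depend on $C_0$. The next two lemmas hold on an event $\mathcal E$ of probability at least $1-1/N$, for all epochs that start by round $N/2$.

\begin{lemma}\label{lem:track}
On $\mathcal E$, every initial segment $I$ of an epoch satisfies $\sum_{t\in I}(\bar y_t-r_t)\le O(\ell R)$. If the level was doubled in the epoch and its final value is $P$, then
\[
\chi\le\sum_{t\in\text{epoch}}C_P(\bar y_t)-\frac{PR}4+O(PD).
\]
\end{lemma}

Comparing this with the expenditure of the benchmark gives the central invariant.

\begin{lemma}\label{lem:inv}
On $\mathcal E$, the budget of $\pi^*$ is at most $x$ at the start of each epoch and after each update of $x$. Moreover $b_t<B_t$ for all $t\le N/2$.
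\end{lemma}

There are only $O(\ell^2)$ epochs, which yields the main theorem.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Given $B>0$, $\lambda\in(0,1)$ and $N\ge2$, the strategy above uses only censored feedback and never exceeds the budget. For all $F,G$ and all $T\le N$ it satisfies
\[
\Reg(T)\le C\Bigl(\sqrt T+(1-\lambda)^{-2/3}\Bigr)\ln^5N .
\]
\end{theorem}

\subsection{Lower Bounds under Full Feedback}\label{sec:lower}
The term $H^{2/3}$ is not an artifact of the initial exploration. There are two distributions that cannot be told apart reliably within order $H^{2/3}$ rounds. Under one, the benchmark bids high throughout those rounds. Under the other, every high bid wastes money that the benchmark later puts to better use.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,H_0>0$ such that the following hold for possibly randomized strategies, even with full feedback and $v_t\equiv1$.
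\begin{enumerate}
\item[(a)] For all $\lambda$ and $T$ there is a budget for which every strategy has $\Reg(T)\ge c\sqrt T$ under some $F$.
\item[(b)] If $H\ge H_0$, there is a budget $B=\Theta(H)$ for which every strategy has $\Reg(T)\ge cH^{2/3}$ under some $F$ and for some $T\le H$.
\end{enumerate}
\end{theorem}

Hence for $N\ge H$, under either kind of feedback,
\[
\sup_B\ \inf_\pi\ \sup_{F,G}\ \max_{T\le N}\ \Reg(T)=\tilde\Theta\bigl(\sqrt N+H^{2/3}\bigr).
\]
Lastly, the dependence on $N$ cannot be removed altogether.

\begin{proposition}\label{prop:N}
Fix $\lambda$ and a function $f(T)=o(T)$. There is a budget for which no strategy satisfies $\Reg(T)\le f(T)$ for all $T$ and $F$, even with full feedback and $v_t\equiv1$.
\end{proposition}

Under definition \eqref{eq:regret}, the full-feedback bound of \citet{ai} therefore also needs a restriction on the unknown horizon.

\section{Discussion and Conclusion}
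We have determined, up to logarithms, the worst-case regret of a budget-constrained buyer who does not know the horizon. Censoring changes it by at most logarithmic factors. Ignorance of the horizon costs an additive $H^{2/3}$, because the buyer must commit to a pace before she can estimate it.

Some questions remain. We have not optimized the power of $\ln N$. The lower bound $H^{2/3}$ concerns the worst horizon, and it would be interesting to find the whole trade-off between early and late regret. The argument also uses the fact that there is a single budget, and we do not know the rate for several resources.

\appendix
\section{Omitted Proofs in Section~\ref{sec:known}}
We use the elementary bounds $\lambda\le h\ln(1/\lambda)\le1$, and $\lambda^{-n}\le e$ for $n\le h$. We also need three facts:
\begin{align}
X(\nu)-X(\nu/\lambda)&\ge s(\nu/\lambda),\label{eq:step}\\
C_P(u(\nu))&\le s(\nu),\quad\text{with equality if }P\ge1/\nu,\label{eq:Cs}\\
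\E_t\min\{c_t^*,P\}&\ge C_P(u_t^*).\label{eq:trunc}
\end{align}
For \eqref{eq:step}, $S$ drops by at least $\lambda s(\nu/\lambda)$, and the reserve drops by $(1-\lambda)/\nu\ge(1-\lambda)s(\nu/\lambda)$. For \eqref{eq:Cs}, the tangent bound $L(z)\ge u(\nu)-zs(\nu)$ gives $\phi(p)\ge pu(\nu)-s(\nu)$, with equality at $p=1/\nu$. For \eqref{eq:trunc}, let $p\le P$. Every bid satisfies $(p(v-b)-\min\{b,P\})F(b)\le\phi(v,p)$, since the left side is nonpositive when $b>P$. Take expectations and maximize over $p$.

\subsection{Proof of Lemma~\ref{lem:value}}
Let $\Psi(x)=hL(\mu(x))$. Consider the strategy that, at budget $x$, bids the smallest maximizer of $(v-(1+\mu)b)F(b)$ with $\mu=\mu(x)$. Its payment satisfies $c<1/\mu\le x$, so it is feasible and its budget stays positive. Put $\mu'=\mu(x-c)\ge\mu$. Then
\begin{align*}
\Psi(x)-\Psi(x-c)&=h\int_\mu^{\mu'}s(z)\,dz\le\mu'\bigl(S(\mu)-S(\mu')\bigr)=\mu'\Bigl(c-\frac1\mu+\frac1{\mu'}\Bigr)\\
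&=\mu c+(\mu'-\mu)\Bigl(c-\frac1\mu\Bigr)\le\mu c .
\end{align*}
Hence $\lambda\E[r+\Psi(x-c)]\ge\lambda(L(\mu)+\Psi(x))=\Psi(x)$. Since $\Psi$ is bounded, iterating gives $V\ge\Psi$.

For any $\nu>0$ let $d_t=L(\nu\lambda^{-t})-u_t^*+\nu\lambda^{-t}\E_tc_t^*$. This is nonnegative by the definition of $L$. The payments of $\pi^*$ sum to at most $x$, so
\begin{equation}\label{eq:dual}
V(x)+\sum_{t\ge1}\lambda^t\E d_t\le\nu x+\sum_{t\ge1}\lambda^tL(\nu\lambda^{-t}).
\end{equation}
Taking $\nu=\mu_0$ gives the second inequality of the lemma. The third follows from $\mu_0x=\mu_0S(\mu_0)+1$ and
\[
\mu_0S(\mu_0)\le h\sum_{t\ge1}\lambda^{t-1}\bigl(L(\mu_{t-1})-L(\mu_t)\bigr)=hL(\mu_0)-\sum_{t\ge1}\lambda^tL(\mu_t).
\]
Finally, \eqref{eq:bellman} and monotonicity give $V(B_t^*)\le\lambda(u_t^*+V(B_t^*))$. Thus $u_t^*\ge V(B_t^*)/h\ge L(\mu(B_t^*))$. \qed

\subsection{Proof of Lemma~\ref{lem:path}}
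Take $\nu=\mu_0$ in \eqref{eq:dual}. Lemma~\ref{lem:value} gives $\sum_t\lambda^t\E d_t\le1$, so $\sum_{t\le n}\E d_t\le e$. For any $z>0$ we have $L(\mu_t)\ge u(z)-\mu_ts(z)$ and $u_t^*-z\E_tc_t^*\le L(z)=u(z)-zs(z)$. Combining the two,
\[
d_t\ge u(z)-u_t^*+\mu_t\bigl(\E_tc_t^*-s(z)\bigr)\ge\bigl(u(z)-u_t^*\bigr)(1-\mu_t/z).
\]
Let $k=\lceil\sqrt H\rceil$, and apply this with $z=\mu_{t+k}$ and $z=\mu_{t-k}$. Since $\lambda^{-k}-1\ge1-\lambda^k$,
\[
u(\mu_{t+k})-\frac{d_t}{1-\lambda^k}\le u_t^*\le u(\mu_{t-k})+\frac{d_t}{1-\lambda^k}.
\]
The number $u(\mu_t)$ lies between $u(\mu_{t+k})$ and $u(\mu_{t-k})$, and these differences sum over $t$ to at most $2k$. Also $\lambda^{-k}\ge1+k/h$, so $1/(1-\lambda^k)\le1+h/k\le2\sqrt H$. The sum in the lemma is therefore at most $2k+2e\sqrt H\le10\sqrt H$. \qed

\subsection{Proof of Lemma~\ref{lem:spend}}
Let $\beta_t=x-\sum_{i<t}C_P(u(\mu_i))$. By \eqref{eq:step} and \eqref{eq:Cs}, $\beta_t\ge X(\mu_{t-1})$. For $t\le n$ define
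\[
Z_t=(u(\mu_t)-u_t^*)_+\one_{\{B_t^*\ge\beta_t\}}\in[0,1].
\]
If $B_j^*\ge\beta_j$, then $\mu(B_j^*)\le\mu_{j-1}$, and so $u(\mu_i)\le u(\mu(B_j^*)\lambda^{-(i-j+1)})$ for all $i\ge j$. Apply Lemma~\ref{lem:path} to $\pi^*$ restarted at the first such $j\ge t$. This shows that $\E_t\sum_{i=t}^nZ_i\le10\sqrt H$ for every $t$.

We turn this into a tail bound by Khasminskii's standard argument. Cut the rounds into blocks, closing a block as soon as its sum exceeds $20\sqrt H$. By Markov's inequality, each block closes with conditional probability at most $1/2$. So $\sum_tZ_t\le21\ell\sqrt H$ except with probability $2^{-\ell}$.

By \eqref{eq:trunc} and the Azuma--Hoeffding inequality, except with probability $He^{-2\ell}$ we have
\[
\sum_{i=t}^nc_i^*\ge\sum_{i=t}^nC_P(u_i^*)-P\sqrt{n\ell}\qquad\text{for all }t\le n.
\]
Let $j\le n+1$ be the last index with $B_j^*\le\beta_j$. It exists because $B_1^*\le x$. If $j=n+1$ we are done. Otherwise $C_P(u_i^*)\ge C_P(u(\mu_i))-PZ_i$ for $j<i\le n$, and so
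\[
B_{n+1}^*\le\beta_j-\sum_{i=j+1}^nc_i^*\le\beta_{n+1}+P+P\sum_iZ_i+P\sqrt{n\ell}\le\beta_{n+1}+23P\ell\sqrt H.\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:stable}}
The first claim follows from the second formula for $S$ in \eqref{eq:S}. For the second, use \eqref{eq:dual} with $\nu=\hat\mu_0$, and Lemma~\ref{lem:value} in both models:
\[
hL(\mu_0)\le\hat\mu_0x+\sum_{t\ge1}\lambda^tL(\hat\mu_t)\le h\hat L(\hat\mu_0)+1+h\epsilon .
\]
The same holds with the models exchanged. Hence $|L(\hat\mu_0)-L(\mu_0)|\le2\epsilon+1/h$. For $a\ge1$, monotonicity of $s$ gives
\[
|L(a\hat\mu_0)-L(a\mu_0)|=a\Bigl|\int_{\mu_0}^{\hat\mu_0}s(az)\,dz\Bigr|\le a|L(\hat\mu_0)-L(\mu_0)|.
\]
So $|\hat L(\hat\mu_t)-L(\mu_t)|\le7\epsilon+3/h$ for $0\le t\le n$.

Since $\mu_t-\mu_{t-1}=\mu_{t-1}/h=\mu_t/H$, convexity gives
\[
u(\mu_t)\le L(\mu_{t-1})+h\bigl(L(\mu_{t-1})-L(\mu_t)\bigr)\le u(\mu_{t-1}).
\]
Thus $\sum_{t=1}^nu(\mu_t)\in[M-1,M]$, where $M=\sum_{t=0}^{n-1}L(\mu_t)+h(L(\mu_0)-L(\mu_n))$. The same is true with hats, and $|\hat M-M|\le3h(7\epsilon+3/h)$. \qed

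\section{Omitted Proofs in Section~\ref{sec:alg}}
\subsection{Proof of Lemma~\ref{lem:ucb}}
Fix $a<a'$ and let $q=F(a')-F(a)$. If $b_i\le a$, then $o_i\in(a,a']$ exactly when $m_i\in(a,a']$. Each bid is chosen before $m_i$ is drawn, so the competing bids in these rounds form an initial segment of an i.i.d.\ sequence with law $F$.

By Chernoff's bound and $\mathrm{kl}(z,q)\ge(\sqrt z-\sqrt q)^2$, the frequency $\hat q$ among the first $k$ terms satisfies $|\sqrt{\hat q}-\sqrt q|\le\sqrt{\ell/k}$ except with probability $2e^{-\ell}$. A union bound over $a,a'$ and $k\le N$ gives failure probability at most $N^{-10}$. Outside the failure event,
\[
0\le q-\underline q_t(a,a')\le4\sqrt{q\ell/k_t(a)}.
\]
The left inequality gives $F_t^+\ge F$.

Given $b\in\mathcal B$, put $a_0=b$. Let $a_{j+1}$ be the first grid point with $k_t(a_{j+1})\ge2k_t(a_j)$, or $1$ if there is none, and stop on reaching $1$. This cuts $(b,1]$ into at most $\ell$ intervals, with masses $q_j$. For $z\in(a_j,a_{j+1}]$, the count $k_t^-(z)=\#\{i<t:b_i<z\}$ is less than $2k_t(a_j)$. By Cauchy--Schwarz,
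\[
F_t^+(b)-F(b)\le4\sum_j\sqrt{\frac{q_j\ell}{k_t(a_j)}}\le6\ell\Bigl(\int_{(b,1]}\frac{dF(z)}{k_t^-(z)}\Bigr)^{1/2}=:w_t(b).
\]
For each $z>0$ we have $\sum_{t=2}^N\one_{\{b_t<z\}}/k_t^-(z)\le1+\ln N\le\ell$. Integrating over $z$ finishes the proof. \qed

\subsection{The good event}
We first record some deterministic facts. In a fast epoch $x/4<\hat X(\theta)\le H/\theta$, so $H>R/4$, and in particular $\lfloor h\rfloor\ge h/2\ge1$. An epoch that starts by round $N/2$ ends by round $N$, and its length $n$ satisfies $\ell^2\sqrt n\le D$.

Let $P_t$ be the level used in round $t$. In the final phase put $P_t=p_t=1/\theta=B/N^3$ and $\bar y_t=L(\theta)$. Since $R\le N^2$, we always have $B/(2N^8)\le P_t\le B$.

The numbers $P_t,p_t,\theta$ are determined before round $t$. Define
\begin{align*}
\xi_t&=p_tr_t-c_t-\bigl(p_t(v_t-b_t)-b_t\bigr)F(b_t)+\phi(v_t,p_t)-\phi(p_t),\\
\zeta_t&=\theta\phi(v_t,1/\theta)-L(\theta).
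\end{align*}
Then $\xi_t/P_t$, $\zeta_t$ and $\zeta_tp_t/P_t$ are martingale differences bounded by $2$. For each $0\le k\le K$, so is $(\min\{c_t^*,P\}-\E_t\min\{c_t^*,P\})/P$ with $P=2^{-k}/\theta$. Let $\mathcal E$ be the event that all of the following hold.
\begin{enumerate}
\item Each of these $K+4$ sequences has sum at most $4\sqrt{\ell|I|}$ in absolute value over every interval $I\subseteq(n_0,N]$.
\item The conclusion of Lemma~\ref{lem:ucb} holds.
\item Both $\|\hat F-F\|_\infty$ and $\|\hat G-G\|_\infty$ are at most $\sqrt{\ell/(2n_0)}$.
\item In each fast epoch with $t_0\le N/2$ and $B^*_{t_0}\le x$, the conclusion of Lemma~\ref{lem:spend} holds from round $t_0$, with $n=\lfloor h\rfloor$, for all $K+1$ possible levels.
\end{enumerate}
For item 1 we use Azuma's inequality. For item 3 we use the bound $\Pr(\|\hat F-F\|_\infty>\delta)\le2e^{-2n_0\delta^2}$ of \citet{massart}. For item 4 we condition on the rounds before $t_0$. A union bound gives $\Pr(\mathcal E)\ge1-1/N$.

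We draw three consequences of $\mathcal E$. First, $\max_b(v-(1+\nu)b)F(b)$ is a nondecreasing function of $v$ with values in $[0,1]$. So item 3 and integration by parts give $\|\hat L-L\|_\infty\le\epsilon:=\sqrt{2\ell/n_0}$. Lemma~\ref{lem:stable} therefore applies with $h\epsilon\le D$.

Second, for $p\le B$ the maximum defining $\phi(v_t,p)$ is attained at a bid $b\le\min\{1,B\}$ with $p(v_t-b)-b\ge0$. Rounding this bid up to the grid gives
\begin{equation}\label{eq:round}
\max_{b\in\mathcal B}\bigl(p(v_t-b)-b\bigr)F_t^+(b)\ge\phi(v_t,p)-(p+1)\gamma .
\end{equation}
Since $(p_t+1)\gamma\le3P_t/N$, it follows that $p_tr_t-c_t\ge\phi(p_t)+\xi_t-P_tw_t(b_t)-3P_t/N$. By Cauchy--Schwarz, $\sum_Iw_t(b_t)\le6\sqrt{\ell^3|I|}$. So on any interval $I$ with constant level $P$,
\begin{equation}\label{eq:lag}
\sum_{t\in I}\bigl(p_tr_t-c_t-\phi(p_t)\bigr)\ge-O\bigl(P\sqrt{\ell^3|I|}\bigr).
\end{equation}

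Third, in a slow epoch let $b'$ attain the maximum that defines $y_t$. We claim that $b_t\le b'$. This is clear if $p_t=0$. Otherwise $b_t$ is the smallest maximizer of the same objective minus $(1/p_t-\theta)bF_t^+(b)$, and the subtracted term is nondecreasing in $b$. This proves the claim, and so $w_t(b')\le w_t(b_t)$. Together with \eqref{eq:round} at $p=1/\theta$, we get
\[
\zeta_t-3/N\le y_t-\bar y_t\le\zeta_t+w_t(b_t).
\]
Hence every interval $I$ within a slow epoch satisfies
\begin{equation}\label{eq:target}
\Bigl|\sum_{t\in I}(y_t-\bar y_t)\Bigr|\le O(D),\qquad\text{and}\qquad\sum_{t\in I}p_t(y_t-\bar y_t)\le O(PD)\ \text{ if $I$ has constant level }P.
\end{equation}
By Lemma~\ref{lem:stable}, the first bound also holds in fast epochs.

\subsection{Proof of Lemma~\ref{lem:track}}
Call a maximal run of rounds of the epoch with the same level a \emph{stage}. Each stage starts with $Q=0$.

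\paragraph{Utility}
We first check that every interval $I$ of the epoch satisfies
\begin{equation}\label{eq:top}
\sum_{t\in I}y_t\le|I|L(\theta)+R+O(D).
\end{equation}
In a slow epoch this follows from \eqref{eq:target}. In a fast epoch use the tangent bound $\hat u(\nu)\le\hat L(\theta)+\theta\hat s(\nu)$. By \eqref{eq:step} we have $\sum_{i\ge1}\hat s(\hat\mu(x)\lambda^{-i})\le x$. So the left side of \eqref{eq:top} is at most $|I|L(\theta)+h\epsilon+\theta x$, as required.

Below the top level $1/\theta$, the queue never exceeds $R+1$. At the top level, consider a maximal run of rounds that each begin with $Q\ge R$, and let $I$ be an initial segment of it. The run starts with $Q<R+1$, and $p_t=1/\theta$ throughout. So \eqref{eq:lag} gives $\sum_Ir_t\ge|I|L(\theta)-O(D)$. During $I$ the queue changes by $\sum_I(y_t-r_t)$, which is at most $O(R)$ by \eqref{eq:top}. Thus $Q\le O(R)$ at all times.

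Over any initial segment of a stage, $\sum(y_t-r_t)$ is at most the resulting value of $Q$, taken before any reset. There are at most $K+1\le\ell$ stages. With \eqref{eq:target}, this proves the first claim.

\paragraph{Payments}
Let $\Phi(Q)=\int_0^Q\min\{1,z/R\}\,dz$ for $Q\ge0$, and $\Phi(Q)=0$ for $Q<0$. Its derivative is $(1/R)$-Lipschitz, so
\[
\Phi\bigl((Q+y_t-r_t)_+\bigr)\le\Phi(Q)+\frac{p_t}{P_t}(y_t-r_t)+\frac1{2R}.
\]
Let $n$ be the length of the epoch. Every stage of level $P'$ therefore has $\sum p_t(y_t-r_t)\ge-P'n/(2R)$. The stage of level $P/2$ ended with $\Phi(Q)\ge R/2$, so it contributes a further $PR/4$. The levels of all stages sum to at most $2P$, and $n/R\le D$. Summing over stages and using \eqref{eq:lag},
\[
\Gamma\le\sum_t\bigl(p_tr_t-\phi(p_t)\bigr)+O(PD)\le\sum_t\bigl(p_ty_t-\phi(p_t)\bigr)-\frac{PR}4+O(PD).
\]
It remains to bound the last sum by $\sum_tC_P(\bar y_t)+O(PD)$. In a slow epoch this follows from $p_t\le P$ and \eqref{eq:target}, applied stage by stage.

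In a fast epoch the sum is at most $\sum_tC_P(y_t)$. Let $g_t\in[0,P]$ be the smallest maximizer in the definition of $C_P(y_t)$. Then $C_P(y_t)\le C_P(\bar y_t)+g_t(y_t-\bar y_t)$. The sequence $y_t$ is nonincreasing, and hence so is $g_t$. Summation by parts and \eqref{eq:target} give $\sum_tg_t(y_t-\bar y_t)\le O(PD)$. Since $\chi=\Gamma+2P$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:inv}}
We argue by induction over the epochs. Suppose that $B^*_{t_0}\le x$, and let $B'$ be the budget of $\pi^*$ after the epoch. Lemma~\ref{lem:stable} gives $|\hat X(\theta)-X(\theta)|\le2Dx/R\le x/8$.

\paragraph{The decrement $\chi$}
We show that $B'\le x-\chi$. This is trivial if $\chi=0$. Otherwise let $P$ be the final level. Since $R=C_0D$ and $C_0$ is large, by Lemma~\ref{lem:track} it suffices to prove
\begin{equation}\label{eq:need}
x-B'\ge\sum_tC_P(\bar y_t)-O(PD).
\end{equation}
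In a fast epoch this follows from item 4 of $\mathcal E$.

In a slow epoch every bid is at most $1/\theta$, so $\chi\le x/4+3/\theta\le x/2$. We may therefore assume that $B'\ge x/2$. Then $B_t^*\ge x/2\ge X(\theta)$ throughout the epoch, and Lemma~\ref{lem:value} gives $u_t^*\ge L(\theta)=\bar y_t$. Now \eqref{eq:need} follows from \eqref{eq:trunc} and item 1 of $\mathcal E$.

\paragraph{The decrement $x/(32\ell)$}
Consider a fast epoch. Put $n=\lfloor h\rfloor$, $\nu=\max\{\mu(x),\theta\}$ and $\Sigma=\sum_{i=1}^ns(\nu\lambda^{-i})$. Then $X(\nu)=\min\{x,X(\theta)\}\ge x/8$.

We have $S(\nu)\le\sum_{i\ge0}s(\nu\lambda^{-i})$. The term $i=0$ is at most $1/\nu$. The terms $1\le i\le n\ell$ sum to at most $\ell\Sigma$. The remaining terms sum to at most $h\lambda^{n\ell}/\nu\le1/\nu$, because $\lambda^{-n}\ge3/2$. Hence $x/8\le3x/R+\ell\Sigma$, and so $\Sigma\ge x/(16\ell)$.

By \eqref{eq:Cs} and monotonicity, $C_{1/\theta}(u(\mu(x)\lambda^{-i}))\ge s(\nu\lambda^{-i})$. Item 4 of $\mathcal E$, at the level $1/\theta=x/R$, now gives
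\[
x-B'\ge\Sigma-\frac{23x\ell\sqrt H}R\ge\frac x{16\ell}-\frac{23x}{C_0\ell}\ge\frac x{32\ell}.
\]
This completes the induction.

\paragraph{Feasibility}
The invariant keeps $x\ge0$, so the numbers $\chi$ sum to at most $B$. In an epoch with $\chi>0$, the payments made so far in the epoch plus the current bid never exceed $\Gamma+P$. Since $\Gamma\le NP$, this is at most $\frac{N+1}{N+2}\chi$. In all other rounds the bid is at most $B/N^3$. So all past payments plus the current bid total at most $\frac{N+1}{N+2}B+B/N^2<B$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
We first count the epochs that start by round $T$, on every sample path. A slow epoch of full length doubles the time, so there are at most $\ell$ of these. A slow epoch with $\Gamma\ge x/4$ has doubled its level, since payments at the lowest level total at most $x/N^2$. It therefore removes at least a quarter of $x$. A fast epoch removes at least a fraction $1/(32\ell)$ of $x$. The loop stops once $x\le B/N^3$, so there are $O(\ell^2)$ epochs. Each has $R\le R_T:=C_0\ell^2(\sqrt T+H^{2/3})$.

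On $\mathcal E$ the safeguard is never used. The complement of $\mathcal E$ contributes at most $T/N\le1$. Thus
\[
\Reg(T)\le1+n_0+\E\Bigl[\one_{\mathcal E}\sum_{n_0<t\le T}(u_t^*-\bar y_t)_+\Bigr]+\E\Bigl[\one_{\mathcal E}\sum_{n_0<t\le T}(\bar y_t-r_t)\Bigr].
\]
The last term is at most $O(\ell^3R_T)$, by Lemma~\ref{lem:track} for the epochs and by \eqref{eq:lag} for the final phase.

For the other expectation, split the sum into epochs. By Lemma~\ref{lem:inv}, in each epoch we may replace $\one_{\mathcal E}$ by the indicator of $\{t_0\le T,\ B^*_{t_0}\le x\}$. This event is determined before round $t_0$. We condition on those earlier rounds.
\begin{itemize}
\item In a slow epoch, $(u_t^*-\bar y_t)_+\le\theta\E_tc_t^*$. The expected sum is at most $\theta x=R$. The same argument gives at most $1$ for the final phase.
\item In a fast epoch with $B^*_{t_0}>0$, we have $\mu(B^*_{t_0})\ge\mu(x)$. By Lemma~\ref{lem:path} and monotonicity of $u$, the expected sum is at most $10\sqrt H$. If $B^*_{t_0}=0$, then $u_t^*\le L(\nu)\le u(\nu)$ for every $\nu>0$, and the sum vanishes.
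\end{itemize}
This expectation is therefore at most $O(\ell^2R_T)$, and $\Reg(T)\le O(\ell^3R_T)$. \qed

\begin{remark}\label{rem:finite}
Suppose that the benchmark is told $T$ and maximizes $\E\sum_{t\le T}\lambda^tr_t$. Then the same algorithm has regret $\tilde O(\sqrt T+H)$. Indeed, let $k=\lceil2H\ln N\rceil$. In any round $t\le T-k$, the continuation value of this benchmark is at least $V(B_t^*)-h\lambda^k$, and $\lambda^k\le N^{-2}$. From such rounds, the proof of Lemma~\ref{lem:value} gives $u_t^*\ge L(\mu(B_t^*))-N^{-2}$ and $\sum_i\lambda^i\E d_i\le2$. Optimality of the benchmark was used only through these two bounds. So the argument applies up to round $T-k$ with larger constants, and the remaining rounds cost at most $k$.
\end{remark}

\section{Omitted Proofs in Section~\ref{sec:lower}}
Throughout, $v_t\equiv1$ and the feedback is full. Lemma~\ref{lem:value} and $\mu(x)\le H/x$ give
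\begin{equation}\label{eq:myopic}
u_t^*\ge L(H/B_t^*)\ge L(0)-H/B_t^*\qquad\text{whenever }B_t^*>0.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Part (a)}
\citet{han} prove the following for auctions without budgets, with $v_t\equiv1$ and full feedback. There is an absolute constant $c'>0$ such that, for every $T$ and every strategy, some $F$ holds its expected utility to at most $TL(0)-c'\sqrt T$. Take $B=T+2HT/c'$. By \eqref{eq:myopic}, $\pi^*$ earns at least $TL(0)-c'/2$ under every $F$. The claim follows.

\paragraph{Part (b)}
Let $m_t=1/4$ with probability $q\in(0,1/2]$, and $m_t=1/3$ otherwise. Then
\[
L(\nu)=\max\Bigl\{\frac{2-\nu}3,\ \frac{q(3-\nu)}4,\ 0\Bigr\}.
\]
The first two lines cross at $\kappa_q=(8-9q)/(4-3q)\in[7/5,2)$. The pair $(u,s)$ equals $(2/3,1/3)$ on $(0,\kappa_q)$, equals $(3q/4,q/4)$ on $[\kappa_q,3)$, and vanishes afterwards. In particular $X(\kappa_q)=\frac{hq}4\ln(3/\kappa_q)+1/\kappa_q$. Set
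\[
B=\frac h8\ln\frac{15}7+\frac57,\qquad n=\bigl\lfloor(h/9)^{2/3}\bigr\rfloor,\qquad\delta=\frac1{3\sqrt n}.
\]
Note that $h\delta\ge3n$ and $2/3<\ln(15/7)<1$. Instance $0$ has $q=1/2$ and instance $1$ has $q=1/2-\delta$. Superscripts indicate the instance. Let $Z$ be the number of rounds $t\le n$ in which the buyer bids at least $1/3$.

In instance $1$ we have $X(\kappa_q)\le B-h\delta/6\le B-n/2$. For $n>12$ it follows that
\[
X(\kappa_q\lambda^n)\le X(\kappa_q)+n/3+2<B .
\]
So $\mu(B)\lambda^{-n}<\kappa_q$, and by Lemma~\ref{lem:path} the benchmark earns at least $2n/3-10\sqrt H$ in the first $n$ rounds. A bid below $1/3$ earns at most $3/8$ in expectation, and any other bid earns at most $2/3$. Hence
\[
\Reg^1(n)\ge\tfrac7{24}\bigl(n-\E^1Z\bigr)-10\sqrt H .
\]

In instance $0$ we have $\mu(B)=7/5$, so $u(\mu(B)\lambda^{-t})=3/8$ for $1\le t<h\ln(15/7)$. By Lemma~\ref{lem:path}, in the first $\lfloor h\rfloor$ rounds the benchmark earns at least
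\[
\tfrac38\bigl(h\ln\tfrac{15}7-1\bigr)-10\sqrt H\ge3B-3-10\sqrt H .
\]
The buyer can win only with a bid of at least $1/4$, so $r_t\le3c_t$. A bid of at least $1/3$ always wins and has $r_t\le3c_t-1/3$. Her total utility is thus at most $3B-Z/3$, and
\[
\Reg^0(\lfloor h\rfloor)\ge\tfrac13\E^0Z-3-10\sqrt H .
\]

Finally, $\mathrm{kl}(\frac12-\delta,\frac12)\le4\delta^2$. By Pinsker's inequality, the laws of the first $n$ rounds in the two instances are within total variation distance $\delta\sqrt{2n}<1/2$. So $\E^1Z-\E^0Z\le n/2$, and the two regrets sum to at least $7n/48-20\sqrt H-3$. This is $\Omega(H^{2/3})$ for large $H$. \qed

\subsection{Proof of Proposition~\ref{prop:N}}
Choose an integer $n$ with $f(n)+H\le n/16$, and let $B=2n$. As in Example~\ref{ex}, let $m_t=a$ with probability $q$ and $m_t=1/2$ otherwise, where $0<a\le1/10$. Suppose that a strategy always has $\Reg(T)\le f(T)$. Let $Z$ count its bids of at least $1/2$ in the first $n$ rounds.

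First take $q=1/4$. Then $L(0)=1/2$, and by \eqref{eq:myopic} the benchmark earns at least $n/2-H$ in $n$ rounds. The buyer earns at most $(n+\E Z)/4$. Hence $\E Z\ge3n/4$, which gives $\Pr(Z\ge n/2)\ge1/2$.

Now take $q=3/4$. Every sequence $(m_1,\dots,m_n)$ is at least $3^{-n}$ times as likely as before, so $\E Z\ge3^{-n}n/4$. The buyer wins at most $n+(B-Z/2)/a$ times in total. Her expected utility is therefore at most $n+(1-3^{-n}/16)B/a$.

As long as $B_t^*\ge10aH$, \eqref{eq:myopic} gives $u_t^*\ge\frac34(1-a-\frac1{10})>\frac12$. The bid of the benchmark then lies in $[a,1/2)$, and by optimality it equals $a$. Let $T=\lceil2B/a\rceil$ and $a\to0$. By the law of large numbers, the benchmark earns $(1-o(1))B/a$ by round $T$. So $\Reg(T)\ge(3^{-n}/32-o(1))T$, which contradicts $f(T)=o(T)$. \qed

\end{document}
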